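\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cJ}{{\mathcal J}}
\DeclareMathOperator{\stril}{\mathsf{stril}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\title{The radius of convergence of Schur refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton-like method of Bujanovi\'c, Kressner, and Schr\"oder refines an approximate Schur decomposition of an $n\times n$ matrix $A$ with distinct eigenvalues, provided that the initial residual is small enough. We determine how small it has to be, in exact arithmetic. Let $\|A\|_2\le 1$ and let $d$ be the distance from $A$ to the matrices with a multiple eigenvalue. We prove that a residual of $n^{-c}d^{8/3}$ suffices, with an absolute constant $c$; the usual Newton estimate gives the exponent $4$. No exponent below $8/3$ works in all dimensions, even for real eigenvalues in increasing order. When $n$ and the eigenvalue condition numbers are bounded, the sharp requirement is of order $g^{3/2}$, where $g$ is the smallest eigenvalue gap. In this case, and with exact orthogonalization, sorting the eigenvalues along a random line relaxes the requirement to the optimal order $g$ with high probability.
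\end{abstract}

\section{Introduction}

For $A\in\C^{n\times n}$, $n \ge 2$, and a unitary matrix $Q$, let us write
\[
 Q^HAQ=T+E,\qquad E=\stril(Q^HAQ),
\]
where $\stril$ extracts the strictly lower triangular part. This is a Schur decomposition when $E=0$. We call $\|E\|$ the \emph{residual} of $Q$; throughout, $\|\cdot\|$ is the spectral norm. To reduce the residual, Bujanovi\'c, Kressner, and Schr\"oder~\cite{BKS} compute the strictly lower triangular solution $L$ of
\begin{equation}\label{eq:tri}
 \stril(TL-LT)=-E
\end{equation}
and orthogonalize $Q(I+L-L^H)$. They prove local quadratic convergence when $A$ has distinct eigenvalues.

This paper addresses the question of \emph{how small the initial residual must be}. The main application of the method starts from a decomposition computed in low precision, so the answer limits how low this precision can be. We also ask whether the order of the eigenvalues matters. The implementation in~\cite{BKS} sorts them by their projections onto a random line, as a heuristic safeguard against clusters.

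Let $\lambda_i$ denote the eigenvalues of $A$, with right and left eigenvectors $x_i,y_i$ such that $y_i^Hx_i=1$, and with condition numbers $\kappa_i=\|x_i\|\|y_i\|$. We set
\[
 \kappa=\max_i\kappa_i,\qquad g=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad
 \delta=\min_{i\ne j}\frac{|\lambda_i-\lambda_j|}{\kappa_i}.
\]
Up to a factor $O(n)$, the quantity $\delta$ equals the distance $d$ from $A$ to the matrices with a multiple eigenvalue. For $\|A\|\le1$ and in exact arithmetic, Theorem~\ref{thm:main} establishes convergence from every unitary matrix with residual at most
\begin{equation}\label{eq:radius}
 n^{-c}\min\big\{\delta^{3/2}/\kappa,\ (\delta/\kappa)^{4/3}\big\},
\end{equation}
where $c$ is an absolute constant. In particular, a residual of $n^{-c}d^{8/3}$ suffices. Theorem~\ref{thm:sharp} shows that none of the exponents $3/2$, $4/3$, $8/3$ can be lowered: the first is attained for $n=4$ and bounded $\kappa$, the other two are approached as $n$ grows. Theorem~\ref{thm:sorted} justifies the sorting heuristic. With exact orthogonalization, it replaces~\eqref{eq:radius} by $g$ divided by a polynomial in $n$ and $\kappa$, with high probability.

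The closest earlier result is~\cite[Theorem 5]{BKS}. It states no radius, but its proof shows that the residual contracts once it is of order $\phi^2/\|A\|$, where $\phi$ is the smallest singular value of the operator in~\eqref{eq:tri}. Conditions of the same form appear in Stewart's perturbation theorem~\cite{Stewart}, in Demmel's analysis of Newton-type methods for one invariant subspace~\cite{Demmel}, and in the perturbation theory of Schur decompositions~\cite{KPC}. In terms of our parameters they ask for a residual of order $(\delta/\kappa)^2$, which leads to $d^4$. They give no more than this in the examples of Section~\ref{sec:examples}, where $\phi$ is of order $\delta/\kappa$. For matrices with much larger $\phi$ they can be better than~\eqref{eq:radius}. Karow and Kressner~\cite{KK} gave an alternative to Stewart's bound, which concerns the perturbed subspace and not an iteration. The refinement of eigenvector matrices is studied by Ogita and Aishima~\cite{OA} in the symmetric case and by Terao~\cite{Terao} in the non-Hermitian case. We are not aware of an earlier sharp radius for refining a Schur decomposition. Our proof adapts the norm to the problem, as in the affine invariant theory of Newton's method~\cite{DH}. This is needed because, in part of the range~\eqref{eq:radius}, the residual can grow before it decreases.

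\section{Convergence analysis}\label{sec:conv}

We study the following form of~\cite[Algorithm 1]{BKS}.

\begin{algorithm}[Schur refinement]\label{alg}
Given $A$ and a unitary matrix $Q=Q_0$, repeat:
\begin{enumerate}
 \item Split $Q^HAQ=T+E$, solve~\eqref{eq:tri}, and set $W=L-L^H$, $\hat Q=Q(I+W)$.
 \item Replace $Q$ by a matrix $Q_+$, which is either the unitary QR factor of $\hat Q$ (with positive diagonal in the triangular factor), the unitary polar factor of $\hat Q$, or the Newton--Schulz update $\frac12\hat Q(3I-\hat Q^H\hat Q)$.
\end{enumerate}
The same variant is used in all iterations.
\end{algorithm}

Equation~\eqref{eq:tri} is uniquely solvable if and only if $T$ has distinct diagonal entries~\cite[Theorem~1]{BKS}. Otherwise we say that the algorithm \emph{breaks down}.

In this section, $A$ has distinct eigenvalues and $\|A\|\le1$. The symbols $\lesssim$ and $O(\cdot)$ hide a factor $n^{c}$, and $a\ll b$ means $a\le n^{-c}b$, for sufficiently large absolute constants $c$. A subscript $+$ refers to the next iterate. We set $Y=Q^HQ-I$, which vanishes for the QR and polar variants, and $\omega=\|L\|^2+\|Y\|$. If $\omega\ll1$, then $\hat Q^H\hat Q=I+O(\omega)$, and all three variants satisfy
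\begin{equation}\label{eq:orth}
 \|Q_+-\hat Q\|\lesssim\omega,\qquad \|Y_+\|\lesssim\omega^2,\qquad
 \|E_+\|\lesssim\omega+\|L\|\|E\|.
\end{equation}
For the first two bounds see~\cite[Section 2.2]{BKS}. The third follows by expanding $\hat Q^HA\hat Q$ and using~\eqref{eq:tri}.

\subsection{Eigenvalue separation and weighted norms}

The second part of the next lemma is the standard Bauer--Fike argument. The distance $d$ has been studied extensively, see~\cite{Wilkinson,AB}; we include a proof of the comparison that we need.

\begin{lemma}\label{lem:sep}
\emph{(i)} $\kappa\delta\le2$ and $\delta/(8n)\le d\le4\delta$.

\emph{(ii)} If $\|\Delta\|\le\delta/(8n)$, then $A+\Delta$ has exactly one eigenvalue $\lambda_i'$ in each of the disjoint discs $|z-\lambda_i|<\kappa_i\delta/4$. Its condition number is at most $2n\kappa_i$, and $\frac12\le|\lambda_i'-\lambda_j'|/|\lambda_i-\lambda_j|\le\frac32$ for $i \ne j$.
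\end{lemma}
\begin{proof}
On the boundary of each disc, $\|(zI-A)^{-1}\|\le\sum_j\kappa_j/|z-\lambda_j|\le4n/\delta$. There the resolvent of $A+\tau\Delta$, $0\le\tau\le1$, is therefore bounded by $8n/\delta$. Integrating it gives (ii), which implies $d\ge\delta/(8n)$. Also, $\kappa_i\delta\le|\lambda_i-\lambda_j|\le2$.

For $|\tau|<d$, the matrix $A+\tau y_ix_i^H/\kappa_i$ has simple eigenvalues. Thus $\lambda_i$ continues to a holomorphic function $\lambda_i(\tau)$, whose derivative at $0$ is $\kappa_i$. The characteristic polynomial is affine in $\tau$, so an eigenvalue for two values of $\tau$ is an eigenvalue for all $\tau$. If $\lambda_i(\cdot)$ took such a value, it would be constant. Hence $\lambda_i(\cdot)$ is injective and omits $\lambda_j$ for $j\neq i$. Koebe's one-quarter theorem gives $|\lambda_i-\lambda_j|\ge\kappa_id/4$.
\end{proof}

A unitary change of basis does not affect Algorithm~\ref{alg}, so we may suppose that $A$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. We fix $1\le k<n$ and partition all matrices after row and column $k$. For $j\le k<i$, we regard $x_j$ as an element of $\C^k$ and $y_i$ as an element of $\C^{n-k}$, since their other entries vanish. For $Z\in\C^{(n-k)\times k}$, let $\cS Z=A_{22}Z-ZA_{11}$ and
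\[
 \nu(Z)=\max_{j\le k<i}\max\Big\{\frac{\|Zx_j\|}{\|x_j\|},\frac{\|y_i^HZ\|}{\|y_i\|}\Big\},\qquad
 \mu(Z)=\max_{j\le k<i}\frac{|y_i^HZx_j|}{\|y_i\|\|x_j\|}.
\]

\begin{lemma}\label{lem:norms}
For all matrices $Z,\tilde Z,C$ of suitable sizes,
\begin{gather*}
 \mu(Z)\le\nu(Z)\le\|Z\|\le n\kappa\,\nu(Z),\qquad \nu(Z)\le(n/\delta)\,\mu(\cS Z),\\
 \mu(CZ),\ \mu(ZC)\le\|C\|\nu(Z),\qquad \mu(ZC\tilde Z)\le\|C\|\nu(Z)\nu(\tilde Z).
\end{gather*}
In particular, $\|\cS^{-1}\|\le n^2\kappa/\delta$.
\end{lemma}
\begin{proof}
With $P_i=x_iy_i^H$ we have $Z=\sum_{j\le k}Z(P_j)_{11}$, which gives $\|Z\|\le n\kappa\nu(Z)$. Moreover,
\begin{equation}\label{eq:sinv}
 \cS^{-1}R=\sum_{j\le k<i}\frac{(P_i)_{22}\,R\,(P_j)_{11}}{\lambda_i-\lambda_j}.
\end{equation}
Hence $\|(\cS^{-1}R)x_j\|\le\mu(R)\|x_j\|\sum_{i>k}\kappa_i/|\lambda_i-\lambda_j|\le(n/\delta)\mu(R)\|x_j\|$, and the same argument applies to $y_i^H\cS^{-1}R$. The remaining inequalities follow from the definitions.
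\end{proof}

\subsection{One iteration}

Suppose that $\|Y\|\le\frac12$ and that the first $k$ columns of $Q$ span the \emph{graph} of $Z$, that is, the range of $\big[\begin{smallmatrix}I\\Z\end{smallmatrix}\big]$, with $\|Z\|\le1$. Then
\[
 Q=\begin{bmatrix}I&0\\Z&I\end{bmatrix}\Gamma,\quad
 \Gamma=\begin{bmatrix}\Gamma_1&\Gamma_{12}\\0&\Gamma_2\end{bmatrix},\quad
 Q^{-1}AQ=\Gamma^{-1}\begin{bmatrix}A_{11}+A_{12}Z&A_{12}\\R&A_{22}-ZA_{12}\end{bmatrix}\Gamma,
\]
where $\|\Gamma^{\pm1}\|\lesssim1$ and $R=\cS Z-ZA_{12}Z$. Comparing blocks in $T+E=(I+Y)Q^{-1}AQ$ gives
\begin{gather*}
 \Gamma_2E_{21}\Gamma_1^{-1}=R+F,\qquad F=\Gamma_2(YQ^{-1}AQ)_{21}\Gamma_1^{-1},\\
 \Gamma_1T_{11}\Gamma_1^{-1}=A_{11}+A_{12}Z+D_1,\qquad
 \Gamma_2T_{22}\Gamma_2^{-1}=A_{22}-ZA_{12}+D_2,
\end{gather*}
with $\|F\|\lesssim\|Y\|$, $\|R\|\lesssim\|E\|+\|Y\|$, and
\begin{equation}\label{eq:D}
 D_i=-\Gamma_iE_{ii}\Gamma_i^{-1}+O(\|\Gamma_{12}\|\|E\|+\|Y\|),\qquad i=1,2.
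\end{equation}
The $(2,1)$ block of~\eqref{eq:tri} is $T_{22}L_{21}-L_{21}T_{11}=-E_{21}$. For $H=\Gamma_2L_{21}\Gamma_1^{-1}$ it reads $\cJ H=-R-F$, where
\[
 \cJ H=\cS H-ZA_{12}H-HA_{12}Z+D_2H-HD_1 .
\]
Equivalently, $Z'=Z+H$ satisfies
\begin{equation}\label{eq:newton}
 \cJ Z'=\Phi:=-ZA_{12}Z+D_2Z-ZD_1-F.
\end{equation}
The matrices $Z,Z'$ depend on $k$, which we suppress in the notation.

\begin{lemma}\label{lem:step}
Let $\eta\ll\delta$, $\|E\|\le\eta$, $\|Y\|\le\eta^2$, and let $\|Z\|\le1$, $\nu(Z)\le\eta$ for every $k$. Then~\eqref{eq:tri} is uniquely solvable and
\[
 \nu(Z')\lesssim\eta^2/\delta,\qquad \|Z'\|\lesssim\kappa\eta^2/\delta,\qquad
 \|L\|\lesssim\max_k(\|Z\|+\|Z'\|).
\]
If $\omega\ll1$, then also $\|Z_+-Z'\|\lesssim\omega$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:norms} and~\eqref{eq:D}, $\mu(\Phi)\lesssim\eta^2$ and $\mu(\cJ H-\cS H)\lesssim\eta\,\nu(H)$ for all $H$. Since $\eta\ll\delta$, this implies $\nu(H)\le(2n/\delta)\mu(\cJ H)$. Thus $\cJ$ is invertible for every $k$, which means that the diagonal entries of $T$ are distinct. The bounds on $Z'$ and $L$ follow.

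For a matrix $N$ with $\|N\|\ll1$, the first $k$ columns of $Q(I+N)$ span the graph of
\begin{equation}\label{eq:graph}
 Z+\Gamma_2N_{21}\big(I+N_{11}+\Gamma_1^{-1}\Gamma_{12}N_{21}\big)^{-1}\Gamma_1^{-1}.
\end{equation}
By~\eqref{eq:orth} we have $Q_+=Q(I+N)$ with $N=W+O(\omega)$. Then~\eqref{eq:graph} equals $Z+H+O(\omega)$.
\end{proof}

Lemma~\ref{lem:step} separates two errors. The Newton error $Z'$ is small with respect to $\nu$, although its spectral norm may be $\kappa$ times larger. The remaining error, of order $\|L\|^2$, need not have such structure.

\subsection{Radius of convergence}

The first iteration needs a different argument, because a small residual does not always imply $\nu(Z)\ll\delta$.

\begin{lemma}\label{lem:first}
Let $Q_0$ be unitary with residual $\varepsilon>0$ and $\ell:=\kappa\varepsilon/\delta\ll1$. Then the first iteration does not break down. In a suitable Schur basis of $A$, its result $Q_1$ satisfies $\|Z\|\lesssim\ell^2$ for all $k$, $\|E\|\lesssim\ell^2$, and $\|Y\|\lesssim\ell^4$.
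\end{lemma}
\begin{proof}
Write $Q_0^HAQ_0=T+E$ and let $\tau_0=n^{-c}/\ell\ge2$ with sufficiently large $c$. For complex $|\tau|\le\tau_0$, Lemma~\ref{lem:sep}(ii) applies to $T+\tau E$. The span of $e_1,\dots,e_k$ therefore continues to a holomorphic family of invariant subspaces of $T+\tau E$, and these families are nested in $k$. The derivative of such a subspace is obtained by applying an inverse Sylvester operator to a block of $E$ in a Schur basis of $T+\tau E$. By Lemmas~\ref{lem:sep} and~\ref{lem:norms}, it has norm $O(\ell)$.

Consequently, for $|\tau|\le\tau_0$ the subspace is the graph of a holomorphic function $X(\tau)$ with $\|X(\tau)\|\le1$. We have $X(0)=0$ and $\frac{\mathrm dX}{\mathrm d\tau}(0)=L_{21}$. Cauchy's estimates give $\|L_{21}\|\le1/\tau_0\lesssim\ell$ and $\|X(1)-L_{21}\|\le2/\tau_0^2\lesssim\ell^2$. The first $k$ columns of $Q_0^HQ_1$ span the graph of $L_{21}+O(\ell^2)$. We choose the Schur basis belonging to the subspaces at $\tau=1$. The bounds on $E$ and $Y$ follow from~\eqref{eq:orth} and $\varepsilon\le2\ell$.
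\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $A$ have distinct eigenvalues and $\|A\|\le1$, and let $Q_0$ be unitary with residual
\[
 \varepsilon\le n^{-c}\min\big\{\delta^{3/2}/\kappa,\ (\delta/\kappa)^{4/3}\big\}
 \qquad\text{or}\qquad \varepsilon\le n^{-c}d^{8/3}.
\]
Then none of the three variants of Algorithm~\ref{alg} breaks down, and the iterates converge to a unitary matrix $Q$ for which $Q^HAQ$ is upper triangular.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sep}(i), the minimum is $\gtrsim d^{8/3}$, so it suffices to treat the first condition. It states that $(\kappa\varepsilon/\delta)^2\ll\beta:=\min\{\delta,(\delta/\kappa)^{2/3}\}$.

Let $P\ge1$ be a power of $n$ that bounds the factors implied in the estimates below, and define $\theta>0$ by $32P^3\theta^2=1$. Consider the conditions
\begin{equation}\label{eq:inv}
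 \|E\|\le\eta,\qquad\|Y\|\le\eta^2,\qquad\nu(Z)\le\eta,\qquad\|Z\|\le\theta\sqrt\eta\qquad\text{for all }k.
\end{equation}
By Lemma~\ref{lem:first}, $Q_1$ satisfies them for some $\eta\ll\beta$. Such an $\eta$ also obeys
\[
 P\eta/\delta\le\tfrac14,\qquad P\kappa\eta^{3/2}/\delta\le\theta/4,\qquad\eta\le\theta^2 .
\]
We show that one iteration preserves~\eqref{eq:inv} with $\eta$ replaced by $\eta/2$. Lemma~\ref{lem:step} gives
\[
 \nu(Z')\le\eta/4,\qquad\|Z'\|\le\theta\sqrt\eta/4,\qquad\|L\|\le2P\theta\sqrt\eta .
\]
Hence $\sigma:=P(\|L\|^2+\eta^2)\le\eta/8+\eta/8=\eta/4$. By Lemma~\ref{lem:step} and~\eqref{eq:orth}, we have $\|Z_+-Z'\|\le\sigma$, $\|E_+\|\le\sigma$, and $\|Y_+\|\le\sigma^2$. It follows that $\nu(Z_+)\le\eta/2$ and $\|Z_+\|\le\theta\sqrt\eta/2$, as required.

Thus $E$ and $Y$ tend to zero. The iterates converge because the increments $\|Q_+-Q\|\lesssim\sqrt\eta$ are summable.
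\end{proof}

By~\cite[Theorem 5]{BKS}, the convergence is ultimately quadratic.

\subsection{Sorted eigenvalues}

We call $z_1,\dots,z_n\in\C$ \emph{$\Lambda$-sorted}, with $\Lambda\ge1$, if
\[
 |z_a-z_b|\le\Lambda|z_i-z_j|\qquad\text{whenever } j\le a\le b\le i .
\]
The heuristic from~\cite{BKS} produces such an order. Indeed, projection onto a line with uniformly random direction shortens a given segment by more than a factor $\Lambda$ with probability $\frac2\pi\arcsin(1/\Lambda)\le1/\Lambda$. If this happens for none of the differences, then ordering by the projections is $\Lambda$-sorted. This event has probability at least $1-n^2/(2\Lambda)$.

\begin{theorem}\label{thm:sorted}
There is an absolute constant $c$ with the following property. Let $A$ have distinct eigenvalues, and let $Q_0$ be unitary with residual $\varepsilon\le(n\kappa\Lambda)^{-c}g$, where the diagonal of $Q_0^HAQ_0$ is $\Lambda$-sorted. Then the QR and polar variants of Algorithm~\ref{alg} do not break down, the iterates converge, and every iteration satisfies
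\[
 \|E_+\|\le\tfrac12(n\kappa\Lambda)^c\,\|E\|^2/g .
\]
\end{theorem}
\begin{proof}
In this proof $\lesssim$ and $O(\cdot)$ hide powers of $n\kappa\Lambda$, and $\|A\|$ plays no role. Since $\delta\ge g/\kappa$, Lemma~\ref{lem:sep}(ii) applies to $T$. Consider an iterate with $\|E\|\le\varepsilon$ whose diagonal entries occupy the discs of that lemma in the same order as those of $Q_0^HAQ_0$. Its diagonal is then $9\Lambda$-sorted. Let $\rho_{ab}=g+|t_{aa}-t_{bb}|$ and $\theta=\|E\|/g$.

The spectral projectors $P_a$ of $T$ have norm $O(1)$, and the $(i,j)$ entry of $P_a$ vanishes unless $i\le a\le j$. For $a<b$ this gives
\[
 |t_{ab}|=\Big|\sum_{a\le e\le b}(t_{ee}-t_{aa})(P_e)_{ab}\Big|\lesssim\rho_{ab}.
\]
As $P_aEP_b$ is upper triangular for $a\le b$, the solution of~\eqref{eq:tri} is
$L=\stril\sum_{a>b}P_aEP_b/(t_{bb}-t_{aa})$. Only terms with $a\ge i$ and $b\le j$ contribute to $L_{ij}$, so $|L_{ij}|\lesssim\|E\|/\rho_{ij}$.

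We use the norm $\|X\|_*=n\max_{a,b}|X_{ab}|\rho_{ab}/g$, of a type familiar from algebras of matrices with off-diagonal decay~\cite{Jaffard}. It is submultiplicative, it is invariant under $X\mapsto X^H$, and $\|W\|_*\lesssim\theta$. The unitary factor $U=Q^HQ_+$ of $I+W$ satisfies
\[
 \|U-I-W\|_*\lesssim\theta^2 .
\]
For the polar factor this follows from the series for $(I+W)(I-W^2)^{-1/2}$. For the QR factor, write $U=(I+W)(I+V)^{-1}$ with $V$ upper triangular. The equation $V+V^H=-W^2-V^HV$ can be solved by contraction in $\|\cdot\|_*$, which gives $\|V\|_*\lesssim\theta^2$.

For any $X$, the entries of $[T,X]=TX-XT$ are
\[
 [T,X]_{ab}=(t_{aa}-t_{bb})X_{ab}+\sum_{e>a}t_{ae}X_{eb}-\sum_{e<b}X_{ae}t_{eb}.
\]
The triangle inequality for $\rho$ gives $|[T,X]_{ab}|\lesssim\rho_{ab}\|X\|_*$. For $a>b$, sorting yields $\rho_{ae}\lesssim\rho_{eb}$ in the first sum and $\rho_{eb}\lesssim\rho_{ae}$ in the second, and hence the better bound $|[T,X]_{ab}|\lesssim g\|X\|_*$.

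Now $U^HTU=T+[T,U]+(U^H-I)[T,U-I]$, and $\stril[T,U]=-E+O(\theta^2g)$. For $i>j$, the $(i,j)$ entry of the last term is a sum over an index $a$. The summands with $a>j$ are $O(\theta^2g)$. Those with $a\le j$ are $O(\theta^2g\,\rho_{aj}/\rho_{ia})=O(\theta^2g)$, again by sorting. Together with $U^HEU=E+O(\theta^2g)$, this proves $\|E_+\|\lesssim\|E\|^2/g$.

The same computation for $\tau W$, $0\le\tau\le1$, gives a residual of at most $2\varepsilon$. By continuity in $\tau$, the diagonal entries stay in their discs, and the argument can be repeated. The iterates converge because the corrections $\|L\|\lesssim\theta$ are summable.
\end{proof}

The order $g$ is optimal. For $A=\diag(0,g)$, the rotation by $\pi/4$ has residual $g/2$ and leads to breakdown.

\section{Examples of breakdown}\label{sec:examples}

We now construct real upper triangular matrices $A=A(h)$ that converge to a limit $A_0$ as $h\to0^+$. The dimension is fixed, and $O$, $o$, $\asymp$ refer to $h\to0$. The results of Section~\ref{sec:conv} apply after scaling $A$ by a constant.

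Let $A_0w=\lambda_0w$ and $r^T=w^T(A_0-\lambda_0I)$. We say that a real iterate is \emph{of type $(w,t)$}, with $t=t(h)\to0^+$, if
\[
 Q=I+o(1),\quad \|Y\|=O(t^2),\quad E=-t\stril(wr^T)+o(t),\quad
 \nu\big(Z-t(ww^T)_{21}\big)=o(t)
\]
for all $k$. The first lemma shows that a correction with one dominant column leaves an error of this type. We set $\gamma=0$ for the QR variant and $\gamma=\frac12$ for the other two.

\begin{lemma}\label{lem:create}
Suppose that $w_1=\dots=w_j=0$, $Q=I+o(1)$, and $L=\ell we_j^T+o(\ell)$ with real $\ell\to0$. Suppose also that $\|E\|=o(\ell)$, $\|Y\|=o(\ell^2)$, and $\nu(Z')=o(\ell^2)$ for all $k$. Then $Q_+$ is of type $(w,t)$ with $t=(1-\gamma)\ell^2$.
\end{lemma}
\begin{proof}
Up to an upper triangular right factor $I+O(\ell^2)$, the matrix $U=Q^{-1}Q_+$ equals $I+W+\gamma W^2+o(\ell^2)$. Since $L^2=o(\ell^2)$,
\[
 (I+W+\gamma W^2)(I+L^T)=I+L+t\,ww^T-\gamma\ell^2\|w\|^2e_je_j^T+o(\ell^2).
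\]
Removing the upper triangular terms of order $\ell^2$ by another right factor, we find $U=(I+N)V$. Here $V=I+O(\ell)$ is upper triangular and
\[
 N=L+t\stril(ww^T)+o(\ell^2).
\]
We have $\Gamma=I+o(1)$ and $L_{21}L_{11}=o(\ell^2)$. Thus~\eqref{eq:graph} gives $Z_+=Z'+t(ww^T)_{21}+o(t)$.

By~\eqref{eq:orth}, $\|Y_+\|=O(t^2)$, and so $U^T=U^{-1}+o(t)$. Using~\eqref{eq:tri} and $T=A_0+o(1)$, we see that the strictly lower triangular part of $(I+N)^{-1}(T+E)(I+N)$ is
\[
 \stril\big(t[A_0,ww^T]-LA_0L+L^2A_0\big)+o(t)=-t\stril(wr^T)+o(t),
\]
because $e_j^TA_0w=0$. The similarity transformation with $V$ changes this part by $o(t)$.
\end{proof}

For an iterate of type $(w,t)$ we can evaluate the right-hand side of~\eqref{eq:newton}. Let $\Phi_0$ be obtained from $\Phi+F$ by replacing $Z$ with $t(ww^T)_{21}$ and $D_i$ with $t(\stril(wr^T))_{ii}$. Lemma~\ref{lem:norms} and~\eqref{eq:D} give
\begin{equation}\label{eq:phi}
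 \|\Phi_0\|=O(t^2),\qquad\mu(\Phi+F-\Phi_0)=o(t^2).
\end{equation}
Moreover, $F=Y_{21}A_{11}+o(t^2)$, so that
\begin{equation}\label{eq:F}
 \|Fx_j\|=o(t^2)\|x_j\|\qquad\text{if }\lambda_j\to0 .
\end{equation}
Let $u$ be supported in the first $k$ positions and $v$ in the last $n-k$, with $v^Tw=0$. Then $v^T(ww^T)_{21}=0$, only the term with $D_2$ survives, and
$v^T\Phi_0u=t^2(w^Tu)\sum_{a>b>k}v_aw_ar_bw_b$. In particular,
\begin{equation}\label{eq:pair}
 v^T\Phi_0u=\begin{cases}0&\text{if $v$ and $w$ have disjoint supports,}\\
 -t^2(w^Tu)\,r_l&\text{if $v=e_l-e_{l+1}$ and $w_l=w_{l+1}=1$.}\end{cases}
\end{equation}

Both examples end with a collision of two diagonal entries, in positions $f$ and $f+1$. They involve an integer $q\ge1$ and a small constant $\vartheta>0$, and they share the following properties.
\begin{itemize}
 \item[(a)] $\lambda_f=O(h)$ and $\lambda_{f+1}-\lambda_f=g=\vartheta h^q$. All other pairs of eigenvalues satisfy $\max\{\kappa_i,\kappa_j\}/|\lambda_i-\lambda_j|\le Ch^{-q}$. The constant $C$, the limit $A_0$, and $w$ do not depend on $\vartheta$.
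 \item[(b)] For $i=f,f+1$, the vectors $x_i,y_i$ do not depend on $h$ or $\vartheta$, their $i$th entries equal $1$, and $y_i^Tw=0$. Moreover, $y_{f+1}=e_{f+1}-e_{f+2}$ and $w^Tx_f=2$.
 \item[(c)] $(w_f,w_{f+1},w_{f+2})=(2,1,1)$ and $(r_f,r_{f+1})=(-2,-1)$.
\end{itemize}

\begin{lemma}\label{lem:collide}
Assume \emph{(a)--(c)}. Let $Q(t)$ depend continuously on $t\in[g/6,g/2]$ and be of type $(w,t)$, uniformly in $t$. If first $\vartheta$ and then $h$ are chosen sufficiently small, then equation~\eqref{eq:tri} for $Q(t)$ has no solution for some $t$.
\end{lemma}
\begin{proof}
Let $i\in\{f,f+1\}$. The vectors $Q^{-1}x_i$ and $Q^Ty_i$ are right and left eigenvectors of $Q^{-1}AQ=T+E+O(t^2)$. Since $\nu(Z)=O(t)$ for $k=i$ and $k=i-1$, they lie within $O(t)$ of vectors $\tilde x$ and $\tilde y$ supported in positions $\le i$ and $\ge i$, respectively. Therefore
\[
 O(t^2)=\tilde y^T(T+E-\lambda_iI)\tilde x=(t_{ii}-\lambda_i)\tilde y_i\tilde x_i+\tilde y^TE\tilde x .
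\]
Because $y_i^Tw=0$, we have $y_i^T\stril(wr^T)x_i=-w_ir_i$. Thus $t_{ii}=\lambda_i-tw_ir_i+o(t)$, and (c) gives
\[
 t_{ff}-t_{f+1,f+1}=3t-g+o(g).
\]
This real continuous function changes sign. We fix a zero $t$ and take $k=f$, so that $\cJ$ is singular.

It remains to show that $\Phi$ is not in the range of $\cJ$. Let $\Pi X=(P_{f+1})_{22}X(P_f)_{11}$. This projector has rank one and commutes with $\cS$. By (a) and the proof of Lemma~\ref{lem:norms}, $\nu(X)\le C_1h^{-q}\mu(\cS X)$ on $\ker\Pi$. Also, $\mu(\cJ X-\cS X)\le C_1t\,\nu(X)$ for all $X$ and $\mu(\Phi)\le C_1t^2$, where $C_1$ does not depend on $\vartheta$. For small $\vartheta$, the map $(I-\Pi)\cJ$ is therefore invertible on $\ker\Pi$. Let $X\in\ker\Pi$ solve $(I-\Pi)\cJ X=(I-\Pi)\Phi$. Then $\nu(X)\le2C_1^2t^2h^{-q}$, and \eqref{eq:phi}--\eqref{eq:pair} yield
\[
 y_{f+1}^T(\Phi-\cJ X)x_f=2t^2\big(1+O(\vartheta)+o(1)\big)\ne0 .
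\]
So $\Phi-\cJ X$ spans the range of $\Pi$. If $\Phi$ were in the range of $\cJ$, then $\cJ$ would be surjective, which is a contradiction.
\end{proof}

\begin{example}[Well-conditioned eigenvalues]\label{ex:four}
Let $w=(0,2,1,1)^T$, let $G$ be the $4 \times 4$ identity matrix with its last column replaced by $w$, and set
\[
 A=G\diag(1,\,0,\,\vartheta h,\,1+h)\,G^{-1}.
\]
Then $\kappa\asymp1$, $\delta\asymp g \asymp h$, and (a)--(c) hold with $q=1$, $f=2$, $\lambda_0=1$.

Let $Q_0$ be the orthogonal QR factor of $I+K$, where $K=\ell we_1^T$ and $\ell\asymp h^{1/2}$. With $\varepsilon=\ell h$ we have $(A-\varepsilon we_1^T)(I+K)=(I+K)A$. Hence $E=\varepsilon we_1^T+O(\ell\varepsilon)$, and the residual is of order $h^{3/2}$. Lemma~\ref{lem:sep} shows that the first iteration is well defined, and with Lemma~\ref{lem:norms} it gives $\|\cJ^{-1}\|=O(1/h)$.

For every $k$ we have $Z=K_{21}$, so $ZA_{12}=0$ and $ZE_{11}=0$. Also, $E_{22}=O(\ell\varepsilon)$ and $\Gamma=I+O(\ell)$. By~\eqref{eq:D} and~\eqref{eq:newton}, $\Phi=O(\ell^2\varepsilon)$. Thus $Z'=O(\ell^3)$ and $L=-K+o(\ell)$. By Lemma~\ref{lem:create}, $Q_1$ is of type $(w,(1-\gamma)\ell^2)$. Lemma~\ref{lem:collide} now provides a value of $\ell$ for which the equation of the second iteration has no solution.
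\end{example}

\begin{example}[A cascade of nested clusters]\label{ex:cascade}
Here each iteration passes an amplified error to the next pair of blocks.

\emph{The matrix.} Let $q\ge3$, $m\ge1$, $n=2mq+4$, and $f=mq+3$. We set $\lambda_i=ih$, except that $\lambda_{f+1}=\lambda_f+\vartheta h^q$. Let
\[
 B=\diag(B_1^-,\dots,B_m^-,B_0,B_m^+,\dots,B_1^+)
\]
have the diagonal $\lambda_1,\dots,\lambda_n$. The $q\times q$ blocks $B_s^\pm$ are upper bidiagonal with ones on the superdiagonal. The $4\times4$ block in the middle is
\[
 B_0=S\big(\diag(\lambda_{f-2},\dots,\lambda_{f+1})+e_1e_2^T\big)S^{-1},\qquad S=I+e_2(2e_3+e_4)^T.
\]
The block $B_s^+$ begins in position $p_s=n-sq+1$, and $p_m=f+2$. We define
\[
 w^{(s)}=e_{sq+1}+e_{p_s-2}+e_{p_s-1}+e_{p_s}\quad(s<m),\qquad
 w^{(m)}=e_{f-2}+2e_f+e_{f+1}+e_{f+2}.
\]
These vectors have disjoint supports. Let $G$ be the identity matrix with column $p_s$ replaced by $w^{(s)}$ for each $s$, so that $G^{-1}=2I-G$, and set $A=GBG^{-1}$. Then $A_0w^{(s)}=0$.

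For $\lambda_i$ in a block $\alpha$ of size $q$, Lagrange interpolation gives
\[
 P_i=h^{1-q}\big(u_\alpha v_\alpha^T/\pi_i+O(h)\big),\qquad\pi_i=\prod_{i'\in\alpha\setminus\{i\}}(i-i').
\]
Here $u_\alpha$ is the first column of $G$ and $v_\alpha^T$ the last row of $G^{-1}$ belonging to $\alpha$:
\[
 \begin{array}{lll}
 \alpha=B_s^-:&u_\alpha=e_{(s-1)q+1},&v_\alpha=e_{sq};\\
 \alpha=B_s^+:&u_\alpha=w^{(s)},&v_\alpha=e_{p_{s-1}-1}-e_{p_{s-1}}\quad(v_\alpha=e_n\text{ for }s=1).
 \end{array}
\]
The eigenvalues of $B_0$ have condition numbers of orders $h^{-1},h^{-1},1,1$. Therefore $\kappa\asymp h^{1-q}$ and $\delta\asymp h^q$, and (a)--(c) hold with $w=w^{(m)}$, $\lambda_0=0$.

By~\eqref{eq:sinv}, $\|\cS^{-1}R\|=O(h^{1-2q})\mu(R)$. The terms involving $B_0$ are $O(h^{-q-1})\|R\|$. A block that is cut by the partition does not contribute to leading order either, since $u_\alpha$ vanishes after its first position and $v_\alpha$ vanishes before its last. Hence
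\begin{equation}\label{eq:lead}
 \cS^{-1}R=h^{1-2q}\Big(\sum_{\alpha,\beta}c_{\beta\alpha}\,(v_\beta^TRu_\alpha)\,(u_\beta v_\alpha^T)_{21}+o(\|R\|)\Big),
\end{equation}
where $\alpha$ runs over the blocks of size $q$ before the partition and $\beta$ over those after it. The coefficient $c_{\beta\alpha}=\sum_{i\in\beta,j\in\alpha}1/(\pi_i\pi_j(i-j))$ is a divided difference of $1/(x-y)$ in both variables. It is nonzero because each partial derivative of this function has constant sign for $x>y$.

\emph{The iterates.} Let
\[
 a_s=\frac{2q-1}{3}-\frac{q-2}{6}\,4^{s-m},\qquad s=1,\dots,m .
\]
This sequence is strictly decreasing, and it satisfies $a_{s+1}=4a_s-(2q-1)$, $a_m=q/2$, and $1<a_s<q-1$. Let $\varepsilon=\tau h^{2q-1+a_1}$, with $\tau$ in a compact subset of $(0,\infty)$, and
\[
 K=\varepsilon\sum_{i\in B_1^+,\,j\in B_1^-}\frac{P_ie_ne_1^TP_j}{\lambda_i-\lambda_j}.
\]
Then $AK-KA=\varepsilon e_ne_1^T$. The nonzero entries of $K$ lie in the first $q$ columns and below row $q$. As in Example~\ref{ex:four}, the orthogonal QR factor $Q_0$ of $I+K$ triangularizes $A-\varepsilon e_ne_1^T$, its residual is $O(\varepsilon)$, and $Z=K_{21}$. The diagonal of $Q_0^TAQ_0$ is within $O(\varepsilon)=o(g)$ of that of $A$, so it is increasing.

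We claim that, for $s=1,\dots,m$, iteration $s$ is well defined, that its correction is
\begin{equation}\label{eq:claim}
 L=\ell_sw^{(s)}e_{sq}^T+o(\ell_s),\qquad \ell_s=C_s\,\tau^{4^{s-1}}h^{a_s},
\end{equation}
with a constant $C_s\ne0$, and that $Q_s$ is of type $(w^{(s)},t_s)$ with $t_s=(1-\gamma)\ell_s^2$.

For $s=1$, the expansion of the projectors shows that $-K$ has the form~\eqref{eq:claim}. Lemma~\ref{lem:norms} gives $\nu(Z)=O(\varepsilon/\delta)=O(|\ell_1|h^{q-1})=o(\delta)$. By Lemma~\ref{lem:step},
\[
 \nu(Z')=O(\ell_1^2h^{q-2})=o(\ell_1^2),\qquad\|Z'\|=O(\ell_1^2/h)=o(\ell_1).
\]
Thus $L=-K+o(\ell_1)$, and Lemma~\ref{lem:create} applies.

Now let the claim hold up to some $s<m$. Since $2a_s>q$, we have $t_s=o(\delta)$. Lemma~\ref{lem:step} shows that the next iteration is well defined, with $\nu(Z')=O(t_s^2/\delta)$. This gives $\mu(\cJ Z'-\cS Z')=o(t_s^2)$. All eigenvalues tend to zero, so \eqref{eq:phi} and~\eqref{eq:F} imply
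\[
 Z'=\cS^{-1}\Phi_0+o(t_s^2h^{1-2q}).
\]
We evaluate~\eqref{eq:lead} by means of~\eqref{eq:pair}, with $w=w^{(s)}$. The only vector $v_\beta$ whose support meets that of $w$ belongs to $\beta=B_{s+1}^+$. It equals $e_l-e_{l+1}$ with $l=p_s-1$, and $r_l=w^TA_0e_l=w^Te_{l-1}=1$. Among the blocks $\alpha$ preceding $\beta$, only $\alpha=B_{s+1}^-$ has $w^Tu_\alpha\ne0$, and then $w^Tu_\alpha=1$. For every $k$ we thus obtain
\[
 Z'=\ell_{s+1}\big(w^{(s+1)}e_{(s+1)q}^T\big)_{21}+o(\ell_{s+1}),\qquad \ell_{s+1}=-c_{\beta\alpha}\,t_s^2\,h^{1-2q}.
\]
Since $Q_s=I+O(\ell_s)$, we have $\|Z\|=o(\ell_{s+1})$, and~\eqref{eq:claim} follows for $s+1$. Finally, $\nu(Z')=O(|\ell_{s+1}|h^{q-1})=o(\ell_{s+1}^2)$ because $a_{s+1}<q-1$. Also, $\|E\|=O(t_s)=o(\ell_{s+1})$ and $\|Y\|=O(t_s^2)=o(\ell_{s+1}^2)$. Lemma~\ref{lem:create} completes the induction.

All estimates are uniform in $\tau$, and $Q_m$ depends continuously on $\tau$. As $t_m$ is a positive multiple of $\tau^{2\cdot4^{m-1}}h^q$, Lemma~\ref{lem:collide} provides a value of $\tau$ for which the equation of iteration $m+1$ has no solution.
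\end{example}

\begin{theorem}\label{thm:sharp}
For each variant of Algorithm~\ref{alg} and all sufficiently small $h>0$, there are real matrices $A$ with $\|A\|\asymp1$ and orthogonal matrices $Q_0$, of each of the following kinds, for which the algorithm reaches an equation~\eqref{eq:tri} that has no solution.
\begin{enumerate}
 \item[\emph{(i)}] $n=4$, $\kappa\asymp1$, $\delta\asymp g\asymp h$, and the residual of $Q_0$ is $O(h^{3/2})$.
 \item[\emph{(ii)}] $n=2mq+4$ for given $q\ge3$ and $m\ge1$, $\kappa\asymp h^{1-q}$, $\delta\asymp d\asymp h^q$, the eigenvalues are real, the diagonal of $Q_0^TAQ_0$ is increasing, and the residual of $Q_0$ is $O(h^e)$ with
 \[
  e=\frac43(2q-1)-\frac{q-2}{6\cdot4^{m-1}}.
 \]
\end{enumerate}
For the Newton--Schulz variant, every unitary starting matrix in a neighborhood of $Q_0$ leads to breakdown or to $\|Q_s\|\to\infty$.
\end{theorem}
\begin{proof}
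Parts (i) and (ii) are Examples~\ref{ex:four} and~\ref{ex:cascade}. The iterates preceding the breakdown depend continuously on $Q_0$. For starting matrices close to $Q_0$, every solution of the last equation must have a large norm, since otherwise a limit of solutions would solve the unsolvable equation. Hence the algorithm either breaks down or produces $\|\hat Q\|\ge3$. The Newton--Schulz update maps a singular value $\sigma\ge3$ to $\sigma(\sigma^2-3)/2\ge3\sigma$. Multiplication by $I+W$ does not decrease the norm, because $W$ is skew-Hermitian. So the norm at least triples in every further iteration.
\end{proof}

\begin{remark}
In (ii) we have $\delta/\kappa\asymp h^{2q-1}$. Letting $m$ grow shows that the exponent $4/3$ in Theorem~\ref{thm:main} cannot be lowered. Since $e/q\to8/3$ as $m,q\to\infty$, for every $\alpha<8/3$ there is a dimension in which a residual of $o(d^\alpha)$ can lead to breakdown. Sorting does not prevent this, so Theorem~\ref{thm:sorted} must depend on $\kappa$. For the matrices in (i), the largest residual that guarantees convergence is of order exactly $g^{3/2}$. With sorted eigenvalues and exact orthogonalization, order $g$ suffices for the same matrices.
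\end{remark}

\section{Conclusions}

In exact arithmetic and over all dimensions, the initial accuracy required by Schur refinement is governed by the power $8/3$ of the relative distance to a multiple eigenvalue. The exponent results from two effects that feed each other: a correction of size $\ell$ leaves an unstructured error of size $\ell^2$, and such an error can cause a subsequent correction of size $\kappa\ell^4/\delta$. For well-conditioned eigenvalues and exact orthogonalization, sorting removes the loss, which explains the value of the reordering step in~\cite{BKS}.

Several questions remain open. We have not determined the best exponent for a fixed dimension, nor the best powers of $n$ and $\kappa$ in Theorem~\ref{thm:sorted}, which is not claimed for the Newton--Schulz variant. For the QR and polar variants, our examples show breakdown at particular starting matrices, and we do not know whether convergence fails on an open set nearby. Finally, rounding errors made during the refinement itself are not covered by our analysis.

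\end{document}
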